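\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\barHH}{\overline{\mathbb{H}}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\LD}{LD}
\DeclareMathOperator{\GL}{GL}

\title{Which Forbidden Patterns Guarantee a Learnable Disambiguation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
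\maketitle

\begin{abstract}
Cheung, Hatami, Hatami, and Hosseini (ICALP '23) found an online learnable partial concept class with no PAC learnable extension to a total class. Their class is learnable because its matrix avoids a small pattern. We ask which patterns, when avoided, do guarantee a learnable extension.

We answer this for every finite family of patterns, where a pattern may have unspecified entries and is viewed as a bipartite graph with edges colored $0$ and $1$. If some forbidden pattern has only monochromatic cycles, then there is always an extension of bounded Littlestone dimension. Otherwise, there is a class on $n$ points that avoids the family and has Littlestone dimension one, while all its extensions have VC dimension $\Omega(\log n)$.

The same construction gives an online learnable partial class that has an extension of VC dimension one but no online learnable extension.
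\end{abstract}

\section{Introduction}

A partial concept $h:\cX\to\{0,1,\star\}$ describes a classification task that comes with a promise: the learner is never asked about the points where $h(x)=\star$. Alon, Hanneke, Holzman, and Moran~\cite{AHHM21} showed that, as with total classes, a class of partial concepts is PAC learnable exactly when its VC dimension is finite, and online learnable exactly when its Littlestone dimension ($\LD$) is finite.

One may try to dispose of the promise by \emph{disambiguating} the class, that is, by replacing every $\star$ with $0$ or $1$. This can destroy learnability. There is a class of VC dimension $1$ whose disambiguations all have infinite VC dimension~\cite{AHHM21}. Cheung, Hatami, Hatami, and Hosseini~\cite{CHHH23} obtained the same conclusion for a class of Littlestone dimension at most $2$. On $n$ points, their example forces VC dimension $\Omega(\log\log n)$.

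Both examples are learnable for a local reason: their matrices avoid certain $2\times2$ patterns. In~\cite{CHHH23}, for instance, no two concepts agree both on a point labelled $0$ and on a point labelled $1$. That paper ends by asking about the effect of forbidding one further pattern, $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. Two recent results show that this does not help either.

\begin{theorem}[{Bourneuf, Kiladjian, and Thomass\'e~\cite[Theorem 3]{BKT26}}]\label{thm:BKT}
For every $k$, there is a finite partial matrix whose fully specified $2\times2$ submatrices are all constant, and whose disambiguations all have VC dimension at least $k$.
\end{theorem}

\begin{theorem}[{Moran, Shlimovich, and Yan~\cite[Theorem 1 and Lemma 6]{MSY26}}]\label{thm:MSY}
There are partial classes on $n$ points with Littlestone dimension at most $1$ whose disambiguations all have VC dimension $\Omega(\log n)$.
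\end{theorem}

These results each rule out a particular local condition. In this paper, we consider all local conditions at once.

\begin{definition}[Pattern]
A \emph{pattern} is a finite matrix $P\in\{0,1,\star\}^{r\times s}$. A class $\HH\subseteq\{0,1,\star\}^\cX$ \emph{contains} $P$ if there are distinct points $x_1,\dots,x_r\in\cX$ and distinct concepts $h_1,\dots,h_s\in\HH$ such that $h_j(x_i)=P_{ij}$ whenever $P_{ij}\neq\star$. For a family $\cF$ of patterns, $\HH$ is \emph{$\cF$-free} if it contains no member of $\cF$.
\end{definition}

Thus a $\star$ in a pattern is a wildcard. Wildcards already occur in the definition of the Littlestone dimension, since a shattered tree constrains each concept only along one branch. Every condition that can be checked on submatrices of bounded size, ignores the order of rows and columns, and is preserved by erasing labels amounts to being $\cF$-free for a finite $\cF$. Examples include $\VC\le d$, $\LD\le d$, and the condition in Theorem~\ref{thm:BKT}.

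\begin{question}\label{q:main}
For which finite families $\cF$ does every $\cF$-free class have a PAC learnable disambiguation? For which does every $\cF$-free class have an online learnable one?
\end{question}

The \emph{graph} of a partial matrix is the bipartite graph on its rows and columns that has an edge of color $c$ for every entry equal to $c\in\{0,1\}$. We apply this both to patterns and to classes, where rows are points and columns are concepts. A cycle is \emph{bichromatic} if it uses both colors, and \emph{monochromatic} otherwise. The two parts of Question~\ref{q:main} have the same answer.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\cF$ be a finite family of patterns.
\begin{enumerate}[label=(\roman*)]
\item Suppose that some $P\in\cF$ has no bichromatic cycle, and let $p$ be its total number of rows and columns. Then every $\cF$-free class, on any domain, has a disambiguation $\barHH$ with $\VC(\barHH)\le\LD(\barHH)=O(p^2)$.
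\item Suppose that every $P\in\cF$ has a bichromatic cycle. Then for every $n\ge2$, there is an $\cF$-free class $\HH_n\subseteq\{0,1,\star\}^{[n]}$ with $\LD(\HH_n)\le1$ whose disambiguations all have VC dimension $\Omega_\cF(\log n)$. There is also an $\cF$-free class on $\N$ with Littlestone dimension at most $1$ whose disambiguations all have infinite VC dimension.
\end{enumerate}
\end{theorem}

For example, consider
\[
\begin{bmatrix}1&1&\star&\star\\1&1&0&0\\ \star&\star&0&0\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}1&1&\star\\ \star&1&1\\0&\star&0\end{bmatrix}.
\]
The first pattern consists of two monochromatic $4$-cycles with a common vertex, so avoiding it guarantees an online learnable disambiguation. The second is a bichromatic $6$-cycle, so avoiding it does not even guarantee a PAC learnable one. A fully specified pattern falls under (i) exactly when it is constant or has a single row or column.

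\paragraph{Excluding short bichromatic cycles.}
Part (ii) comes from an analogue, for disambiguations, of Erd\H{o}s's theorem on graphs of large girth and large chromatic number~\cite{Erd59}.

\begin{theorem}\label{thm:girth}
For all $g\ge4$ and $n\ge2$, there is a class $\HH\subseteq\{0,1,\star\}^{[n]}$ with at most $n$ concepts and no bichromatic cycle of length at most $g$, such that every disambiguation $\barHH$ satisfies
\[
\VC(\barHH)\ge\frac{\log n}{g^{O(1)}}.
\]
\end{theorem}

For fixed $g$, this is optimal up to a constant factor: such a class has Littlestone dimension at most $1$, and so has a disambiguation with at most $n+1$ concepts (Claim~\ref{claim:LD1}).

The case $g=4$ already implies Theorems~\ref{thm:BKT} and~\ref{thm:MSY} simultaneously. The former is proved through the girth Ramsey theorem of Reiher and R\"odl~\cite{RR23} and is stated without a bound on the size of the matrix. We obtain the optimal size $2^{\Theta(k)}$. The classes in the latter contain the pattern that is forbidden in~\cite{CHHH23}. For classes that avoid this pattern, we improve the lower bound from $\Omega(\log\log n)$ to $\Omega(\log n)$.

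Theorem~\ref{thm:girth} gives unbounded VC dimension even for $g=(\log n)^{\varepsilon}$, where $\varepsilon>0$ is a small constant. Up to the value of the exponent, no longer cycles can be excluded.

\begin{proposition}\label{prop:limit}
If $\HH\subseteq\{0,1,\star\}^{[n]}$ has no bichromatic cycle of length at most $2\log n+4$, then it has a disambiguation of VC dimension at most $6$.
\end{proposition}

\paragraph{PAC learnable versus online learnable disambiguations.}
The problem from~\cite{AHHM21} that was solved in~\cite{CHHH23} has two parts: must an online learnable class have an online learnable disambiguation, and must it at least have a PAC learnable one? The examples above fail both. So do large-margin half-spaces, by~\cite{BHHLT25} and~\cite{BKT26}. Together with Theorem~\ref{thm:main}, this might suggest that the two properties coincide for online learnable classes. They do not.

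\begin{theorem}\label{thm:sep}
For all $g\ge4$ and $n\ge2$, there is a class $\HH\subseteq\{0,1,\star\}^{[n]}$ with no bichromatic cycle of length at most $g$ that has a disambiguation of VC dimension $1$, while every disambiguation has Littlestone dimension at least $(\log n)/g^{O(1)}$.

Moreover, there is a class on $\N$ of Littlestone dimension at most $1$ that has a disambiguation of VC dimension $1$, but none of finite Littlestone dimension.
\end{theorem}

\paragraph{A lifting theorem.}
All our lower bounds come from one transformation. Starting with the matrix of any total class, we duplicate rows and columns and then erase entries until no short bichromatic cycle remains. We show that this can be done so that, in both dimensions, restoring the erased entries is nearly the best disambiguation.

\begin{theorem}[Lifting]\label{thm:lift}
There is an absolute constant $C$ with the following property. For every $g\ge4$, every finite nonempty set $A$, and every nonempty total class $\MM\subseteq\{0,1\}^A$, there is a partial class $\HH$ with at most $(|A|+|\MM|)^{g^C}$ points and at most that many concepts, such that:
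\begin{enumerate}[label=(\alph*)]
\item $\HH$ has no bichromatic cycle of length at most $g$;
\item some disambiguation of $\HH$ is obtained from $\MM$ by duplicating points;
\item every disambiguation $\barHH$ of $\HH$ satisfies
\[
\VC(\barHH)\ge\frac{\VC(\MM)}{(20g)^3}\qquad\text{and}\qquad\LD(\barHH)\ge\frac{\LD(\MM)}{(20g)^3}.
\]
\end{enumerate}
\end{theorem}

The statement is in the spirit of the sparse incomparability lemma of Ne\v{s}et\v{r}il and R\"odl for graph homomorphisms~\cite{NR89}. The proof uses neither Ramsey theory nor the Alon--Saks--Seymour constructions behind~\cite{AHHM21,CHHH23}. We take a power of the matrix of $\MM$ and pass to a finite cover defined by a right-angled Coxeter group. Using finite groups to unfold short cycles while keeping prescribed substructures intact is an established technique; see Otto~\cite{Ott12}. Part (c) is a hybrid argument. Its underlying idea, that a disambiguation must change value somewhere along a chain of intermediate types of entries, also appears in the treatment of Gap-Hamming matrices in~\cite{BKT26}.

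\section{Preliminaries and Background}

We write $[k]=\{1,\dots,k\}$ and take $\log$ in base $2$. Cycles have no repeated vertices. For $\sigma\in\{0,1\}^k$, the prefix of length $i-1$ is denoted by $\sigma_{<i}$, and $\{0,1\}^{<k}$ is the set of binary strings of length less than $k$.

\subsection{VC Dimension and Littlestone Dimension}

A \emph{tree of height $k$} assigns a point $x_v\in\cX$ to each $v\in\{0,1\}^{<k}$. It is \emph{shattered} by $\HH\subseteq\{0,1,\star\}^\cX$ if for every $\sigma\in\{0,1\}^k$, some $h\in\HH$ satisfies $h(x_{\sigma_{<i}})=\sigma_i$ for all $i\in[k]$.

\begin{definition}[Littlestone and VC dimensions]
$\LD(\HH)$ is the supremum of the heights of the trees shattered by $\HH$. Restricting to trees in which $x_v$ depends only on the length of $v$, that is, to shattered sets, gives $\VC(\HH)$.
\end{definition}

The dimensions of a matrix are those of the class formed by its columns. Neither dimension increases when we pass to a submatrix or duplicate rows or columns. We use three classical facts.

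\begin{enumerate}[label=(L\arabic*)]
\item\label{L:SSP} A total class of VC dimension $d$ induces at most $\binom{k}{\le d}$ labelings of any $k$ points~\cite{Sau72}. For $1\le d\le k$, we have $\binom{k}{\le d}\le(ek/d)^d$.
\item\label{L:Lit} The Littlestone dimension of a total class equals the best worst-case number of mistakes of a deterministic online learner on sequences labelled by a member of the class~\cite{Lit88}.
\item\label{L:WM} Any $r$ deterministic online learners can be combined into one that makes $O(m+\log r)$ mistakes on every sequence on which one of them makes at most $m$ mistakes~\cite{LW94}.
\end{enumerate}

\subsection{Disambiguations}

\begin{definition}[Disambiguation]
A total class $\barHH\subseteq\{0,1\}^\cX$ is a \emph{disambiguation} of $\HH$ if, whenever $h\in\HH$ is specified on a finite set $S$, some member of $\barHH$ agrees with $h$ on $S$.
\end{definition}

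On a finite domain, this says that every $h\in\HH$ has a total extension in $\barHH$. Our proof of Theorem~\ref{thm:main}(i) gives this stronger property on all domains. We also need the following bound from~\cite{AHHM21}; see~\cite[Section 2.2]{CHHH23}.

\begin{enumerate}[label=(L\arabic*),start=4]
\item\label{L:SOA} A partial class on $n$ points with Littlestone dimension at most $d$ has a disambiguation of size at most $\binom{n}{\le d}$.
\end{enumerate}

The \emph{disjoint union} of a sequence of classes places them on disjoint domains and extends each concept by $\star$ outside its own domain. It creates no new cycles, and any disambiguation of it restricts to a disambiguation of each part.

\subsection{Right-Angled Coxeter Groups}

For a finite graph $\Delta$, let $W(\Delta)$ be the group with a generator $s_u$ for each vertex $u$, subject to the relations $s_u^2=1$ for all $u$, and $s_us_v=s_vs_u$ for all edges $uv$. We need only the following standard properties.

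\begin{enumerate}[label=(W\arabic*)]
\item\label{W:hom} A map $\pi:V(\Delta)\to V(\Delta')$ that sends adjacent vertices to adjacent or equal vertices induces a homomorphism $W(\Delta)\to W(\Delta')$ with $s_u\mapsto s_{\pi(u)}$.
\item\label{W:sub} For $U\subseteq V(\Delta)$, a word in the generators $s_u$, $u\in U$, is trivial in $W(\Delta)$ if and only if it is trivial in $W(\Delta[U])$. Indeed, sending all other generators to $1$ defines a left inverse of the natural homomorphism $W(\Delta[U])\to W(\Delta)$.
\item\label{W:free} $W(\Delta)$ is the free product of the groups of the connected components of $\Delta$. Hence a nonempty product of nontrivial elements of these groups is nontrivial, provided that consecutive factors come from different components~\cite[Section IV.1]{LS77}.
\item\label{W:Tits} Let $s_u$ act on $\Z^{V(\Delta)}$ by sending the basis vector $\mathbf e_u$ to $-\mathbf e_u$, fixing $\mathbf e_v$ when $v$ is adjacent to $u$, and sending every other $\mathbf e_v$ to $\mathbf e_v+2\mathbf e_u$. By a theorem of Tits, this defines a faithful representation of $W(\Delta)$~\cite[Sections 5.3--5.4]{Hum90}.
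\end{enumerate}

\section{Proofs}

We first deduce the lower bounds from Theorem~\ref{thm:lift}, then prove the upper bounds, and finally prove Theorem~\ref{thm:lift}.

\subsection{Proofs of Theorems~\ref{thm:main}(ii), \ref{thm:girth} and~\ref{thm:sep}}

\begin{claim}\label{claim:LD1}
If $\HH$ has no bichromatic $4$-cycle, then $\LD(\HH)\le1$. In particular, if its domain has $n$ points, then it has a disambiguation of size at most $n+1$.
\end{claim}

\begin{proof}
A shattered tree of height $2$ provides points $x,x'$ and concepts $h,h'$ with $h(x)=h'(x)=1$, $h(x')=0$, and $h'(x')=1$. These values force $x\ne x'$ and $h\ne h'$, so they form a bichromatic $4$-cycle. The second statement follows from~\ref{L:SOA}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:girth} and~\ref{thm:sep}]
Let $\lambda=(\log n)/g^C$, with $C$ as in Theorem~\ref{thm:lift}. If $\lambda<2$, take two concepts that label one point by $0$ and $1$, respectively, and are unspecified elsewhere. This class has no cycles and is disambiguated by the two constant functions. Every disambiguation has VC dimension at least $1>\lambda/2$, so both finite statements hold.

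If $\lambda\ge2$, let $k=\lfloor\lambda\rfloor-1\ge\lambda/3$. For Theorem~\ref{thm:girth}, let $\MM=\{0,1\}^{[k]}$, which has VC dimension $k$. For Theorem~\ref{thm:sep}, let $\MM$ consist of the indicators of the $2^k$ initial segments of $[2^k-1]$, which has Littlestone dimension $k$. In both cases $|A|+|\MM|\le2^{k+1}$, so the class given by Theorem~\ref{thm:lift} has at most $n$ points and at most $n$ concepts. Pad its domain to size $n$ with points on which every concept is $\star$. By (a), there are no bichromatic cycles of length at most $g$. By (c), the relevant dimension of every disambiguation is at least $k/(20g)^3\ge(\log n)/g^{O(1)}$.

For the class of initial segments, take the disambiguation in (b) and label the padding points by $0$. Its concepts, viewed as sets, form a chain, so its VC dimension is $1$.

Finally, take the disjoint union over all $n$ of the classes just constructed for Theorem~\ref{thm:sep}, with $g=4$. It has Littlestone dimension at most $1$ by Claim~\ref{claim:LD1}, and all its disambiguations have infinite Littlestone dimension. Disambiguate each part by its chain, and extend by $0$ outside that part. Two points in the same part are not shattered, since the traces on that part still form a chain. Two points in different parts never both receive the label $1$. This disambiguation therefore has VC dimension $1$.
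\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose $g\ge4$ such that each pattern in $\cF$ has a bichromatic cycle of length at most $g$. The classes of Theorem~\ref{thm:girth} have no such cycle, and neither does their disjoint union over all $n$. They are therefore $\cF$-free, and have Littlestone dimension at most $1$ by Claim~\ref{claim:LD1}. Theorem~\ref{thm:girth} gives the bounds on their disambiguations.
\end{proof}

\subsection{Disambiguations by peeling (Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:limit})}

Let $P$ be a pattern whose graph has $p$ vertices and no bichromatic cycle, and suppose that $\HH$ does not contain $P$. A \emph{$c$-biclique} is a copy of $K_{p,p}$ in the graph of $\HH$ with all edges of color $c$. Let $V_0$ be the set of all points and concepts, and define
\[
V_{i+1}=\{v\in V_i:\ v\text{ lies in a $0$-biclique inside $V_i$ and in a $1$-biclique inside $V_i$}\}.
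\]

\begin{claim}\label{claim:peel}
$V_p=\emptyset$.
\end{claim}

\begin{proof}
Decompose the graph of $P$ into its blocks: its maximal $2$-connected subgraphs, bridges, and isolated vertices. Any two edges of a $2$-connected graph lie on a common cycle, so each block is monochromatic. Give isolated vertices an arbitrary color. By traversing the block tree of each component, list the blocks as $P_1,\dots,P_r$ so that each has at most one vertex in the union of the earlier blocks, and at least one vertex outside it. In particular, $r\le p$.

Suppose that $V_p\neq\emptyset$. We embed $P_1\cup\dots\cup P_i$ into $V_{p-i}$ by induction on $i$, mapping rows to points and columns to concepts. If $P_i$ shares a vertex with the earlier blocks, let $v$ be the image of that vertex. Otherwise, let $v$ be any vertex of $V_p$. In both cases $v\in V_{p-i+1}$, so $v$ lies in a biclique inside $V_{p-i}$ that has the color of $P_i$. Map the new vertices of $P_i$ to distinct unused vertices on the appropriate sides of this biclique. There is room, because each side has $p$ vertices and $P$ has only $p$ vertices in total. For $i=r$, we obtain a copy of $P$ in $\HH$, a contradiction.
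\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Claim~\ref{claim:peel}, each vertex $v$ belongs to $V_i\setminus V_{i+1}$ for a unique \emph{level} $i\in\{0,\dots,p-1\}$. Choose $c\in\{0,1\}$ such that $v$ lies in no $(1-c)$-biclique inside $V_i$, and call $(i,c)$ the \emph{type} of $v$. There are at most $2p$ types.

The \emph{default} of an entry $(x,h)$ is the bit $c$ in the type of whichever of $x,h$ has the lower level, with ties resolved in favor of $x$. It depends only on the two types. Replace every $\star$ by its default, and let $\barHH$ be the resulting class. Call an entry \emph{exceptional} if its value differs from its default. Exceptional entries were specified in $\HH$.

We claim that for any types $\theta$ and $\tau$,
\begin{equation}\label{eq:exc}
\text{no $p$ points of type $\theta$ and $p$ concepts of type $\tau$ have all $p^2$ entries exceptional.}
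\end{equation}
Indeed, let $i$ be the lower of the two levels and let $c$ be the common default. Such entries would form a $(1-c)$-biclique inside $V_i$ through a vertex of type $(i,c)$.

Consider the following learner for targets that extend a concept of a known type $\tau$. It records the points on which it has seen a non-default label. It predicts the known label on recorded points, and the default elsewhere. Each mistake records a new point. Once $p$ points of the same type have been recorded, at most $p-1$ concepts of type $\tau$ remain possible, by~\eqref{eq:exc}. From then on, the learner follows the extension of any remaining concept, and each mistake eliminates one of them. The total number of mistakes is at most $2p(p-1)+1+(p-1)\le2p^2$.

Let these learners predict arbitrarily on inconsistent data, and combine them over all $\tau$ using~\ref{L:WM}. The resulting learner for $\barHH$ makes $O(p^2)$ mistakes, so $\LD(\barHH)=O(p^2)$ by~\ref{L:Lit}.
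\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Direct the edges of color $1$ from points to concepts, and those of color $0$ from concepts to points. Colors then alternate along every directed walk.

Suppose that some nonempty induced subgraph has all out-degrees at least $2$. Let $t\le\log n+2$ be the least even integer with $2^t>n$. From any point of the subgraph there are at least $2^t$ directed walks of length $t$, and all of them end at points. If one of them repeats a vertex, it contains a directed cycle. Otherwise, two of them are distinct paths with the same endpoints, and their union contains a cycle made of two directed paths, at least one of which has two or more edges. Either way, we find a bichromatic cycle of length at most $2t$, contrary to the assumption.

We can therefore order the vertices so that each has at most one out-neighbor later in the order. If $h(x)=\star$, replace it by $1$ when $x$ is later than $h$, and by $0$ otherwise. The specified entries that violate this threshold rule are exactly the edges directed forward. They form a forest, since the earliest vertex of a cycle would have two later out-neighbors.

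Fix $m\ge1$ points. The threshold rule induces at most $m+1$ labelings of them. In the forest, at most $m-1$ concepts have two or more neighbors among these points, so the forest neighborhoods have at most $1+m+(m-1)=2m$ distinct traces. If the points are shattered, then $2^m\le2m(m+1)$, which gives $m\le6$.
\end{proof}

\subsection{The lifting construction (Theorem~\ref{thm:lift})}

Let $M:A\times B\to\{0,1\}$ be the matrix of $\MM$, where $B$ indexes the concepts and is disjoint from $A$. Set
\[
\Sigma=A\cup B,\qquad L=8g,\qquad R=gL.
\]

Consider first the partial matrix on $A^L\times B^L$ whose $(x,y)$ entry is $c$ if $M(x_j,y_j)=c$ for all $j$, and is $\star$ otherwise. It is hard to disambiguate: as we pass from the $0$-entries to the $1$-entries one coordinate at a time, a disambiguation must correlate with $M$ on some $A\times B$ submatrix in which only one coordinate varies. However, this matrix can have many short bichromatic cycles. We will construct a cover that removes these cycles and keeps the one-coordinate submatrices intact.

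Let $\Delta$ be the graph on $\Sigma^L$ in which distinct words are adjacent if their Hamming distance is at most $2$, and let $W=W(\Delta)$. We start with a small finite image of $W$ in which short products stay nontrivial. The hashing in the proof adapts the usual randomized test for small Hamming distance (see~\cite{Yao03}).

\begin{lemma}\label{lem:quotient}
There are a finite group $G$ with $|G|\le|\Sigma|^{R^{O(1)}}$ and a homomorphism $\rho:W\to G$ such that $\rho(w)\neq1$ whenever $w\ne1$ is a product of at most $R$ generators.
\end{lemma}

\begin{proof}
Let $q=2R^3$ and $D=4R^4q^4$. Choose independent uniformly random functions $\eta:\Sigma\to[q]$ and $\xi:[L]\times[q]\to\Z_D$. For $u\in\Sigma^L$, put
\[
\pi(u)=\sum_{i=1}^L\xi(i,\eta(u_i)).
\]
Let $\Delta'$ be the graph on $\Z_D$ in which distinct elements are adjacent if their difference has the form
\begin{equation}\label{eq:diff}
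\xi(i,a)-\xi(i,a')+\xi(j,b)-\xi(j,b'),\qquad i,j\in[L],\quad a,a',b,b'\in[q].
\end{equation}
The map $\pi$ always sends adjacent vertices of $\Delta$ to adjacent or equal vertices of $\Delta'$. Call $(\eta,\xi)$ \emph{good} for $U\subseteq\Sigma^L$ if $\pi$ restricts to an isomorphism from $\Delta[U]$ onto $\Delta'[\pi(U)]$.

Fix $U$ with $|U|\le R$. The probability that $\eta(u_i)=\eta(v_i)$ for some $u,v\in U$ and some $i$ with $u_i\neq v_i$ is at most $R^2L/(2q)\le1/4$. Fix an $\eta$ with no such collision. For distinct $u,v\in U$, the difference $\pi(u)-\pi(v)$ is uniform, and so it vanishes with probability $1/D$.

Suppose further that $u,v$ are nonadjacent, and fix one of the $L^2q^4$ expressions~\eqref{eq:diff}. The words $u,v$ differ in some position $t\notin\{i,j\}$. The variable $\xi(t,\eta(u_t))$ has coefficient $1$ in $\pi(u)-\pi(v)$ and does not occur in the expression, so the two are equal with probability $1/D$. Hence, given $\eta$, the probability of not being good for $U$ is at most
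\[
\frac{R^2}{2}\cdot\frac{1+L^2q^4}{D}\le\frac14.
\]
Thus $(\eta,\xi)$ is good for $U$ with probability at least $1/2$. There are at most $|\Sigma|^{LR}$ nonempty sets $U$ of size at most $R$. By a union bound, some list of $N=\lfloor LR\log|\Sigma|\rfloor+1$ pairs $(\eta,\xi)$ contains a good pair for each of them.

By~\ref{W:hom} and~\ref{W:Tits}, each pair in the list gives homomorphisms
\[
W\longrightarrow W(\Delta')\longrightarrow\GL_D(\Z)\longrightarrow\GL_D(\Z/3^{R+1}\Z).
\]
Let $G=\GL_D(\Z/3^{R+1}\Z)^N$, and let $\rho$ have these $N$ compositions as its coordinates. Then $|G|\le3^{(R+1)D^2N}\le|\Sigma|^{R^{O(1)}}$.

Let $w\neq1$ be a product of at most $R$ generators. Let $U$ be the set of their indices, and take a pair that is good for $U$. By~\ref{W:sub}, applied in both $\Delta$ and $\Delta'$, the image of $w$ in $W(\Delta')$ is nontrivial. By~\ref{W:Tits}, its integer matrix $T$ is not the identity. Each generator acts with $\ell_1$ operator norm at most $3$, so the entries of $T-I$ have absolute value at most $3^R+1<3^{R+1}$. Hence $T\not\equiv I\pmod{3^{R+1}}$, and $\rho(w)\ne1$.
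\end{proof}

\paragraph{The class.}
For $e=(x,y)\in A^L\times B^L$, define its \emph{core} to be the word
\[
\kappa(e)=(x_1,\dots,x_{4g},y_{4g+1},\dots,y_{8g})\in\Sigma^L.
\]
For $j\in[L]$, obtain $\kappa^j(e)$ from $\kappa(e)$ by replacing the $j$-th letter with the other member of $\{x_j,y_j\}$. The words $\kappa^1(e),\dots,\kappa^L(e)$ are at pairwise distance $2$, so they form a clique $K(e)$ in $\Delta$. Put
\[
\varphi(e)=\prod_{u\in K(e)}s_u\in W.
\]
The factors commute, so their order is irrelevant and $\varphi(e)^2=1$.

Take $G$ and $\rho$ from Lemma~\ref{lem:quotient}. The domain of $\HH$ is $A^L\times G$. For each $(y,\delta)\in B^L\times G$, the class contains the concept
\[
h_{y,\delta}(x,\gamma)=
\begin{cases}
c&\text{if }\delta=\gamma\,\rho(\varphi(x,y))\text{ and }M(x_j,y_j)=c\text{ for all }j\in[L],\\
\star&\text{otherwise.}
\end{cases}
\]
The numbers of points and of concepts are at most $|\Sigma|^L|G|\le|\Sigma|^{g^C}$ for an absolute constant $C$. The function $(x,\gamma)\mapsto M(x_1,y_1)$ extends $h_{y,\delta}$, which proves part (b). The next claim is part (a).

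\begin{claim}\label{claim:cycles}
Every cycle of length at most $g$ in the graph of $\HH$ is monochromatic.
\end{claim}

\begin{proof}
Choose an index $(y,\delta)$ for each concept on the cycle, and write the cycle as
\[
(v_0,\gamma_0),\ (v_1,\gamma_1),\ \dots,\ (v_m,\gamma_m)=(v_0,\gamma_0),\qquad m\le g,
\]
where the $v_i$ alternate between $A^L$ and $B^L$. Let $e_i\in A^L\times B^L$ be the pair formed by $v_{i-1}$ and $v_i$, and let $w_i=\varphi(e_i)$. Since $w_i^2=1$, we have $\gamma_i=\gamma_{i-1}\rho(w_i)$ in whichever direction the edge is traversed. Therefore $\rho(w_1\cdots w_m)=1$. The product involves at most $gL=R$ generators, so Lemma~\ref{lem:quotient} gives
\begin{equation}\label{eq:closed}
w_1\cdots w_m=1.
\end{equation}

\emph{Step 1: no proper nonempty subinterval has product $1$.}
For $u\in\Sigma^L$, let $\chi_u\in\mathbb F_2^{[L]\times\Sigma}$ be the indicator vector of $\{(j,u_j):j\in[L]\}$. The assignment $s_u\mapsto\chi_u$ defines a homomorphism $\partial$ from $W$ to this vector space. In position $j$, exactly $L-1$ of the words in $K(x,y)$ carry one of the letters $x_j,y_j$, and the remaining word carries the other. As $L-1$ is odd, $\partial\varphi(x,y)=\chi_x+\chi_y$. It follows that
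\[
\partial(w_{i+1}\cdots w_{i'})=\chi_{v_i}+\chi_{v_{i'}}\qquad\text{for }0\le i<i'\le m.
\]
Thus $w_{i+1}\cdots w_{i'}=1$ implies both $v_i=v_{i'}$ and $\gamma_i=\gamma_{i'}$. Since the vertices of the cycle are distinct, this happens only for $(i,i')=(0,m)$.

\emph{Step 2: all the cores are close.}
Let $U=K(e_1)\cup\dots\cup K(e_m)$. Each clique $K(e_i)$ lies in a single component of $\Delta[U]$. Suppose that $\Delta[U]$ is disconnected, and split $1,\dots,m$ into maximal intervals on which this component is constant. There are at least two intervals, so the product over each of them is nontrivial by Step 1. By~\ref{W:free} and~\ref{W:sub}, the whole product is nontrivial in $W(\Delta[U])$ and hence in $W$. This contradicts~\eqref{eq:closed}.

So $\Delta[U]$ is connected. Any two of the $m$ cliques are therefore linked by a chain of at most $m$ of them, in which consecutive cliques intersect or are joined by an edge. Every word in $K(e)$ is at distance $1$ from $\kappa(e)$, so consecutive cliques in the chain have cores at distance at most $1+2+1=4$. Hence any two of $\kappa(e_1),\dots,\kappa(e_m)$ are at Hamming distance at most $4(g-1)$.

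\emph{Step 3: a change of color moves the core far.}
Suppose that two consecutive edges of the cycle, with pairs $(x,y)$ and $(x',y')$, have different colors. Then $M(x_j,y_j)\neq M(x'_j,y'_j)$ for every $j$. If the edges meet at a point, then $x=x'$, and so $y_j\neq y'_j$ for every $j$. If they meet at a concept, then $y=y'$, and so $x_j\ne x'_j$ for every $j$. In both cases the two cores differ in $4g$ positions, contradicting Step 2.
\end{proof}

It remains to prove part (c). We first show that every disambiguation contains a matrix that correlates with $M$.

\begin{lemma}\label{lem:hybrid}
Let $\mu_0$ and $\mu_1$ be probability distributions on $M^{-1}(0)$ and $M^{-1}(1)$, respectively. Every disambiguation $\barHH$ of $\HH$ has a submatrix $F:A\times B\to\{0,1\}$, possibly with repeated columns, such that
\[
\E_{\mu_1}F-\E_{\mu_0}F\ge\frac1L.
\]
\end{lemma}

\begin{proof}
For each $(y,\delta)$, fix an extension $\bar h_{y,\delta}\in\barHH$ of $h_{y,\delta}$. For $0\le t\le L$, define
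\[
p_t=\E\big[\bar h_{y,\,\gamma\rho(\varphi(x,y))}(x,\gamma)\big],
\]
where $\gamma\in G$ is uniform, $(x_j,y_j)\sim\mu_1$ for $j\le t$, and $(x_j,y_j)\sim\mu_0$ for $j>t$, all independently. The entries sampled for $t=0$ and $t=L$ are specified in $\HH$, so $p_0=0$ and $p_L=1$. Choose $t$ with $p_t-p_{t-1}\ge1/L$. The pairs $(x_j,y_j)$ with $j\neq t$ have the same distribution in these two expectations. Fix their values so that the conditional difference is still at least $1/L$.

Write $x^a$ and $y^b$ for the words obtained by inserting $a\in A$ and $b\in B$ in position $t$. Each word $\kappa^j(x^a,y^b)$ carries either $a$ or $b$ in position $t$, and which of the two it carries depends only on $j$ and $t$. Its other letters are fixed. Since the factors of $\varphi$ commute, we can collect those that carry $a$ on the left. This gives functions $\alpha:A\to G$ and $\beta:B\to G$ with
\[
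\rho(\varphi(x^a,y^b))=\alpha(a)\beta(b)\qquad\text{for all }a\in A,\ b\in B.
\]
For $\zeta\in G$, define
\[
F_\zeta(a,b)=\bar h_{y^b,\,\zeta\beta(b)}\big(x^a,\zeta\alpha(a)^{-1}\big).
\]
The point depends only on $a$ and the concept only on $b$, so $F_\zeta$ is a submatrix of $\barHH$. For fixed $(a,b)$ and uniform $\zeta$, the element $\gamma=\zeta\alpha(a)^{-1}$ is uniform and satisfies $\gamma\rho(\varphi(x^a,y^b))=\zeta\beta(b)$. The conditional difference above therefore equals
\[
\E_\zeta\big[\E_{\mu_1}F_\zeta-\E_{\mu_0}F_\zeta\big],
\]
and some $\zeta$ gives the required submatrix.
\end{proof}

The last ingredient is a standard Rademacher complexity estimate. For the Littlestone dimension, it uses the experts of Ben-David, P\'al, and Shalev-Shwartz~\cite{BPS09}.

\begin{lemma}\label{lem:corr}
Let $\dim$ stand for either $\VC$ or $\LD$, and suppose that $k=\dim(M)\ge1$. There are distributions $\mu_0$ on $M^{-1}(0)$ and $\mu_1$ on $M^{-1}(1)$ such that every $F:A\times B\to\{0,1\}$ with $\E_{\mu_1}F-\E_{\mu_0}F\ge\varepsilon>0$ satisfies $\dim(F)\ge\varepsilon^3k/15$.
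\end{lemma}

\begin{proof}
Take a tree $(a_v)$ of height $k$ that is shattered by $M$. If $\dim=\VC$, choose it so that $a_v$ depends only on the length of $v$. For each $\sigma\in\{0,1\}^k$, fix $b_\sigma\in B$ with $M(a_{\sigma_{<i}},b_\sigma)=\sigma_i$ for all $i$. Choose $\sigma\in\{0,1\}^k$ and $i\in[k]$ uniformly and independently, and let $\mu_c$ be the distribution of $(a_{\sigma_{<i}},b_\sigma)$ conditioned on $\sigma_i=c$. The assumption on $F$ becomes
\begin{equation}\label{eq:corr}
\E_\sigma\sum_{i=1}^k(-1)^{\sigma_i+F(a_{\sigma_{<i}},\,b_\sigma)}\ge\varepsilon k.
\end{equation}

Let $d=\dim(F)$. Since $\varepsilon\le1$, we may assume that $d\le k$. We claim that there is a family $\cE$ of at most $\binom{k}{\le d}$ functions $f:\{0,1\}^{<k}\to\{0,1\}$ such that, for every $\sigma$, some $f\in\cE$ satisfies $f(\sigma_{<i})=F(a_{\sigma_{<i}},b_\sigma)$ for all $i$.

If $\dim=\VC$, take the functions $v\mapsto F(a_v,b)$ for $b\in B$, and apply~\ref{L:SSP}. If $\dim=\LD$, use~\ref{L:Lit} to fix a deterministic learner for $F$ with mistake bound $d$, extended arbitrarily to unrealizable sequences. For $I\subseteq[k]$ with $|I|\le d$, define $f_I$ recursively. Give the learner the examples $(a_u,f_I(u))$ for the proper prefixes $u$ of $v$, in order. Let $f_I(v)$ be its prediction at $a_v$, flipped if $|v|+1\in I$. For a given $\sigma$, the required function is $f_I$, where $I$ is the set of rounds in which the learner errs on the sequence $(a_{\sigma_{<i}})_{i\le k}$ labelled by $F(\cdot,b_\sigma)$. This proves the claim.

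For fixed $f$, the value $f(\sigma_{<i})$ depends only on the bits before $\sigma_i$. Hence $Z_f=\sum_i(-1)^{\sigma_i+f(\sigma_{<i})}$ is a sum of $k$ independent uniform signs. By~\eqref{eq:corr}, we have $\E\max_{f\in\cE}Z_f\ge\varepsilon k$, and Jensen's inequality gives
\[
e^{\varepsilon^2k}\le\E\,e^{\varepsilon\max_fZ_f}\le\sum_{f\in\cE}\E\,e^{\varepsilon Z_f}\le\binom{k}{\le d}e^{\varepsilon^2k/2}.
\]
In particular, $d\ge1$. With $z=k/d\ge1$, we obtain
\[
\frac{\varepsilon^2}{2}\le\frac{\ln(ez)}{z}\le3z^{-2/3},
\]
so $z\le6^{3/2}\varepsilon^{-3}<15\varepsilon^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
The size bound and parts (a) and (b) were proved above. For (c), let $\dim\in\{\VC,\LD\}$, and assume that $\dim(M)\ge1$, as otherwise there is nothing to prove. Apply Lemma~\ref{lem:hybrid} to the distributions of Lemma~\ref{lem:corr}. The resulting submatrix $F$ of $\barHH$ satisfies
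\[
\dim(\barHH)\ge\dim(F)\ge\frac{\dim(M)}{15(8g)^3}\ge\frac{\dim(M)}{(20g)^3}.\qedhere
\]
\end{proof}

\section{Concluding remarks}

The dependence on $n$ in Theorem~\ref{thm:girth} is optimal, but we have not tried to optimize the power of $g$. Proposition~\ref{prop:limit} shows that the exponent cannot be smaller than $1$.

\begin{problem}
Does Theorem~\ref{thm:girth} hold with the lower bound $\Omega((\log n)/g)$?
\end{problem}

\paragraph{Forbidding exact patterns.}
We have treated a $\star$ in a pattern as a wildcard, so that erasing labels never creates a forbidden pattern. One could instead require each $\star$ of the pattern to be matched by a $\star$ of the class. This corresponds to forbidding induced subgraphs. Part (ii) of Theorem~\ref{thm:main} still holds, but part (i) fails, since every total class avoids an exact copy of $[\star]$. In the analogy with girth and chromatic number, the following question plays the role of the Gy\'arf\'as--Sumner problem.

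\begin{problem}
For which finite families $\cF$ does every class with no exact copy of a member of $\cF$ have a disambiguation of finite VC dimension?
\end{problem}

\begin{thebibliography}{BHHLT25}

\bibitem[AHHM21]{AHHM21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes.
In \emph{FOCS}, 2021.

\bibitem[BPS09]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning.
In \emph{COLT}, 2009.

\bibitem[BHHLT25]{BHHLT25}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Borsuk--Ulam and replicable learning of large-margin halfspaces.
arXiv:2503.15294, 2025.

\bibitem[BKT26]{BKT26}
R.~Bourneuf, A.~Kiladjian, and S.~Thomass\'e.
Ramsey obstructions to disambiguation.
arXiv:2609.16359, 2026.

\bibitem[CHHH23]{CHHH23}
T.-M.~Cheung, H.~Hatami, P.~Hatami, and K.~Hosseini.
Online learning and disambiguations of partial concept classes.
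In \emph{ICALP}, 42:1--42:13, 2023. arXiv:2303.17578.

\bibitem[Erd59]{Erd59}
P.~Erd\H{o}s.
Graph theory and probability.
\emph{Canadian Journal of Mathematics}, 11:34--38, 1959.

\bibitem[Hum90]{Hum90}
J.~E.~Humphreys.
\emph{Reflection Groups and Coxeter Groups}.
Cambridge University Press, 1990.

\bibitem[Lit88]{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2:285--318, 1988.

\bibitem[LW94]{LW94}
N.~Littlestone and M.~K.~Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108:212--261, 1994.

\bibitem[LS77]{LS77}
R.~C.~Lyndon and P.~E.~Schupp.
\emph{Combinatorial Group Theory}.
Springer, 1977.

\bibitem[MSY26]{MSY26}
S.~Moran, A.~Shlimovich, and C.~Yan.
Separating online and private learnability using random graphs.
arXiv:2612.36889, 2026.

\bibitem[NR89]{NR89}
J.~Ne\v{s}et\v{r}il and V.~R\"odl.
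Chromatically optimal rigid graphs.
\emph{Journal of Combinatorial Theory, Series B}, 46:133--141, 1989.

\bibitem[Ott12]{Ott12}
M.~Otto.
Highly acyclic groups, hypergraph covers, and the guarded fragment.
\emph{Journal of the ACM}, 59(1), 2012.

\bibitem[RR23]{RR23}
C.~Reiher and V.~R\"odl.
The girth Ramsey theorem.
arXiv:2308.15589, 2023.

\bibitem[Sau72]{Sau72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem[Yao03]{Yao03}
A.~C.-C.~Yao.
On the power of quantum fingerprinting.
In \emph{STOC}, 2003.

\end{thebibliography}

\end{document}
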